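# The worst-case speed of primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far implicit Hessian damping can reduce the oscillations of the regularized primal-dual system of Li, He and Xiao. The viscous damping is $\alpha/t$, the time scaling is $\xi(t)=t^p$, the regularization is $\epsilon(t)=\epsilon_0t^{-r}$, and the Hessian damping coefficient is $\beta(t)=\gamma+\beta/t$. Assume that $\alpha>3$, $0<r<p+2<2\alpha/3$, and that $t\beta(t)^3\xi(t)^2\epsilon(t)^2$ is bounded. We prove that every primal trajectory satisfies
$$\|\dot x(t)\|^2=O(\mathcal V(t)),\qquad \mathcal V(t)=\frac{\xi(t)\epsilon(t)}{1+t\beta(t)\xi(t)\epsilon(t)}.$$
We then construct a convex $C^2$ function of five variables, with Lipschitz gradient, and a trajectory that converges to the minimum-norm solution while $\|\dot x(t)\|^2\ge \mathcal V(t)/\ln^2t$ for all large $t$. When $t\beta(t)\xi(t)\epsilon(t)$ is bounded, as Li, He and Xiao assume, we characterize the attainable lower bounds exactly, and they do not depend on the Hessian damping. For $\gamma>0$ and $p+\frac12\le r\le p+1$, the worst-case speed is $t^{-1/2}$ up to a logarithmic factor.

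**Keywords:** Linear equality constrained convex optimization; Implicit Hessian damping; Tikhonov regularization; Lower bounds; Resonance

## 1. Introduction

### 1.1. Problem statement

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, $f:\mathcal X\to\mathbb R$ a convex $C^1$ function, $A:\mathcal X\to\mathcal Y$ a bounded linear operator, and $b\in\mathcal Y$. Consider
$$\min f(x)\quad\text{subject to}\quad Ax=b.\tag{1.1}$$
For $\rho\ge0$, put $\mathcal L_\rho(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2$. We assume that a saddle point exists. We fix one, $(x^*,\lambda^*)$, in which $x^*$ is the minimum-norm solution.

Li, He and Xiao [1] introduced the system
$$\begin{cases}\ddot x+\frac\alpha t\dot x+\xi\big(\nabla_x\mathcal L_\rho(\hat x,\bar\lambda)+\epsilon x\big)=0,\\[1mm] \ddot\lambda+\frac\alpha t\dot\lambda-\xi\Big(A\bar x-b+\eta A\dot x-\frac{3}{2\alpha}t\xi\beta(t)A\big(\nabla_x\mathcal L_\rho(\hat x,\bar\lambda)+\epsilon x\big)\Big)=0,\end{cases}\tag{1.2}$$
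where
$$\hat x=x+\beta(t)\dot x,\qquad(\bar x,\bar\lambda)=(x,\lambda)+\tfrac{3t}{2\alpha}(\dot x,\dot\lambda),\qquad\eta=\tfrac1{2\alpha}\big(3t\dot\beta(t)-\alpha\beta(t)\big).$$
Here $\beta(t)=\gamma+\beta/t$, with either $\gamma>0$, or $\gamma=0$ and $\beta\ge0$. A solution is a $C^2$ solution on $[t_0,\infty)$, where $t_0>0$. If $\nabla f$ is Lipschitz, data prescribed at any time determine a unique solution.

Throughout the paper,
$$\xi(t)=t^p,\qquad\epsilon(t)=\epsilon_0t^{-r},\qquad\epsilon_0>0,\qquad\alpha>3,\qquad0<r<p+2<\tfrac{2\alpha}3.\tag{H}$$
This includes every choice of powers covered by the strong convergence theorem of [1].

The term $\beta(t)\dot x$ is meant to suppress oscillations, and the term $\epsilon x$ is meant to select $x^*$. We ask how fast the trajectory can keep moving when both are present.

### 1.2. Related works

#### 1.2.1. Implicit Hessian damping

Alecsa, László and Pinţa [2] evaluated the gradient at $x+\beta(t)\dot x$, and Alecsa and László [3] added a Tikhonov term. For $\beta(t)\equiv0$, system (1.2) is a system of Zhu, Hu and Fang [4], which regularizes that of Boţ and Nguyen [5].

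The evidence for reduced oscillations in [1] is numerical. Theorem 2 there gives $\|\dot x\|=O(1/t)$ when $\int t\xi\epsilon\,dt<\infty$. In the range of strong convergence it gives only $\dot x\to0$. Both statements use Assumption 3.1 of [1], which under (H) reads
$$\limsup_{t\to\infty}\,t\beta(t)\xi(t)\epsilon(t)<2r.\tag{1.3}$$

#### 1.2.2. Tikhonov regularization and velocity estimates

Attouch, Chbani and Riahi [6] studied the regularized Nesterov equation. For that equation, László [7, Remark 3] obtained $\|\dot x\|=O(t^{-r/2})$ when $\alpha>3$ and $r\le2$. Li and Xiao [8] proved $\|\dot x\|=o(\sqrt\epsilon)$ for a mixed-order system with implicit Hessian damping and viscous damping proportional to $\sqrt\epsilon$. Strong convergence of the whole trajectory is proved for related systems in [8, 9]. We know of no published matching lower bound on the speed.

Ryu [10] constructed a trajectory of infinite length for the unregularized equation with $\alpha=3$. Torralba showed that the Tikhonov curve itself can have infinite length; see the discussion in [11]. In our example $\alpha$ can be arbitrarily large and the Tikhonov curve is straight.

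We borrow two ideas. Energies centered on the Tikhonov curve come from [7, 11]. The fact that a slow cyclic change of a system can supply energy, if it breaks an adiabatic invariant, comes from work on exponential Fermi acceleration [12, 13]. Our cycle uses the classical Manley–Rowe relations for resonant oscillators. The difficulty is to produce it with one time-independent convex function, against the Hessian damping.

### 1.3. Main contributions

Let $\mathcal S$ be the class of functions $\varphi\ge0$ such that, for some $n_0$,
$$\sum_{n\ge n_0}\ \sup_{e^n\le t\le e^{n+1}}\varphi(t)<\infty .$$
For example, $(\ln t)^{-2}\in\mathcal S$. All results assume (H).

**(a)** Every solution satisfies $\|\dot x\|^2/(\xi\epsilon)\in\mathcal S$. If $t\beta(t)^3\xi^2\epsilon^2$ is bounded, it also satisfies $\|\dot x\|^2=O(\mathcal V)$, with $\mathcal V$ as in the abstract. Neither statement requires (1.3).

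**(b)** Suppose that $\beta(t)\sqrt{\xi\epsilon}\to0$. For every $\varphi\in\mathcal S$, there are a convex $C^2$ function of five variables and a solution with $\|\dot x\|^2\ge\mathcal V\varphi$ at all large times.

Together these results determine the following worst-case speeds, up to a factor $\ln t$.

| Hessian damping | Additional restriction | Worst-case $\Vert\dot x(t)\Vert$ |
|---|---|---|
| $\gamma=\beta=0$ | none | $t^{-(r-p)/2}$ |
| $\gamma=0<\beta$ | $r\ge p-1$ | $t^{-\max\{r-p,\,0\}/2}$ |
| $\gamma>0$ | $r\ge p+\frac12$ | $t^{-\max\{r-p,\,1\}/2}$ |

Thus, in these ranges, Hessian damping improves the exponent exactly when $t\beta(t)\xi\epsilon\to\infty$. Condition (1.3) excludes this case.

### 1.4. Organization

Section 2 proves the upper bounds. Section 3 constructs the example and derives the sharpness statements. Section 4 lists what remains open.

## 2. Upper bounds on the speed

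We use the time $s=\ln t$, and a prime denotes $d/ds$. Put
$$k=\alpha-1,\quad m=\tfrac{2\alpha}3,\quad q=p+2,\quad\nu=\tfrac{q-r}2,\quad\sigma=t^2\xi,\quad N=\sqrt{\sigma\epsilon},\quad h=\tfrac{\beta(t)}t,\quad M=hN^2 .$$
Then $k>m>q>r>0$, $k>2$, $N'=\nu N$, $\hat x=x+hx'$ and $M=t\beta(t)\xi\epsilon$. Moreover,
$$\frac{\|\dot x\|^2}{\xi\epsilon}=\frac{\|x'\|^2}{N^2}.$$
All estimates are for large $s$. There $h\ge0$, $h$ decays exponentially, and each derivative of $h$ is $O(h)$. The letter $C$ denotes constants independent of $s$.

Let $F=\mathcal L_\rho(\cdot,\lambda^*)-\mathcal L_\rho(x^*,\lambda^*)\ge0$, $\mu=\lambda-\lambda^*$ and $\bar\mu=\mu+\mu'/m$. The primal equation becomes
$$\frac{x''+kx'}{N^2}+\frac{\nabla F(\hat x)+A^T\bar\mu}{\epsilon}+x=0.\tag{2.1}$$
Substituting the first equation of (1.2) into the second gives $\mu''+k\mu'=\sigma\big(A(\hat x+\hat x'/m)-b\big)$. With $u=\sigma(A\hat x-b)$, $\zeta=u-m\mu'$ and $\ell=k-m+q$, this is
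$$\mu'=\frac{u-\zeta}m,\qquad\zeta'=\ell u-k\zeta,\qquad\bar\mu=\mu+\frac{u-\zeta}{m^2}.\tag{2.2}$$

### 2.1. A bound for all Hessian damping coefficients

Put $u_0=\sigma(Ax-b)$ and $X=u_0'+(m-q)u_0=\sigma A\big(x'+m(x-x^*)\big)$.

**Lemma 1.** There is a function $Q$, bounded above and below by positive multiples of $\|\mu\|^2+\|\zeta\|^2+\|u_0\|^2$, such that
$$Q'\le\langle\bar\mu,X\rangle-\frac h{2m^2}\|X\|^2+ChQ,\qquad\|\bar\mu\|\le C\big(\sqrt Q+h\|X\|\big).$$

**Proof.** Put $\mu_0=\mu-hu_0/m$, $\zeta_0=\zeta-\ell hu_0$ and $w=(u_0-\zeta_0)/m$. Since $u=u_0+h(u_0'-qu_0)$, equations (2.2) give the following identities, each up to an error $O(h\|u_0\|)$:
$$\mu_0'=w,\qquad w'=\frac Xm-kw,\qquad\zeta_0'=m\ell w-(m-q)\zeta_0,\qquad\bar\mu=\mu_0+\frac wm+\frac{hX}{m^2}.$$
Define
$$Q=\tfrac12\|m\mu_0+w\|^2+\tfrac{m(k-m)}2\|\mu_0\|^2+c\|\zeta_0\|^2 .$$
For $c>0$ it has the stated size.

Up to $O(hQ)$, the derivative of the first two terms is $\langle\mu_0+w/m,X\rangle-(k-m)\|w\|^2$. Since $m>q$, we also have $(\|\zeta_0\|^2)'\le C\|w\|^2+ChQ$. Hence, for small $c$,
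$$Q'\le\langle\mu_0+w/m,X\rangle+ChQ.$$
The identity for $\bar\mu$ and Young's inequality give both assertions. ∎

For $s\in\mathbb R$, define
$$\Pi_s(z)=\frac{F(z)+\sigma\|Az-b\|^2}{\epsilon},\qquad\Psi_s=\Pi_s+\tfrac12\|\cdot\|^2.$$
Let $x_s$ be the minimizer of $\Psi_s$ and $\psi(s)$ its minimum.

**Lemma 2.** We have $x_s\to x^*$ strongly. Fix $L>0$ with $\iota:=e^{-rL}\le\frac12$, and put $\delta(s)=\psi(s+2)-\psi(s-L)$. Then $\delta$ is nonnegative and integrable, and
$$\psi(s-L)\le\tfrac12\|z\|^2+\iota\,\Pi_s(z)\qquad(z\in\mathcal X).\tag{2.3}$$
There is also a bounded Lipschitz curve $y$ with $\Psi_s(y(s))\le\psi(s+2)$ and $\Pi_s(y(s))\le2\delta(s)$.

**Proof.** The function $\psi$ is nondecreasing and $0\le\psi\le\frac12\|x^*\|^2$. This proves the assertion on $\delta$. It is also Lipschitz, because $\psi(s+a)\le e^{(q+r)a}\psi(s)$ for $a\ge0$.

The bound on $\psi$ gives $\|x_s\|\le\|x^*\|$, $F(x_s)\to0$ and $Ax_s\to b$. Every weak cluster point of $x_s$ is therefore a solution of norm at most $\|x^*\|$, so it equals $x^*$. The norm bound makes the convergence strong.

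Inequality (2.3) follows from $\Pi_{s-L}\le\iota\Pi_s$. Finally, let $y$ be piecewise affine with $y(n)=x_{n+1}$ at the integers. Convexity gives $\Psi_s(y(s))\le\psi(s+2)$. Then (2.3) gives $(1-\iota)\Pi_s(y(s))\le\delta(s)$. ∎

**Theorem 1.** Assume (H). Every solution of (1.2) satisfies
$$\frac{\|\dot x\|^2}{\xi\epsilon}+\frac{F(x)+t^2\xi\|Ax-b\|^2}{\epsilon}\in\mathcal S.$$
Moreover, $x(t)\to x^*$ strongly and $\|\mu\|+\|\zeta\|=O(N)$.

**Proof.** Put
$$J=\frac{F(x)}\epsilon+\frac{\|x\|^2}2,\qquad G=J-\psi(s-L),\qquad\mathcal K=\frac{\frac12\|x'\|^2+Q}{N^2},\qquad U=G+\mathcal K .$$
By (2.3), $G\ge(1-\iota)F(x)/\epsilon-C_1\iota\mathcal K$, where $C_1$ does not depend on $L$. Let $c_0=\frac12\min\{m-r,2\nu\}$. We fix $L$ so large that
$$U\ge\tfrac12\Big(\frac{F(x)}\epsilon+\mathcal K\Big),\qquad mG-r\frac{F(x)}\epsilon+2\nu\mathcal K\ge c_0U.\tag{2.4}$$
Note also that $\|x\|^2\le2U+\|x^*\|^2$.

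We multiply (2.1) by $Y=x'+m(x-y)$, with $y$ from Lemma 2, and treat three groups of terms.

*Inertial terms.* With $B=\frac12\|x'\|^2+m\langle x-y,x'\rangle$,
$$\langle x''+kx',Y\rangle=B'+(k-m)\|x'\|^2+m\langle y'+k(x-y),x'\rangle\ge B'-CN(1+U).$$

*Gradient terms.* Write $Y=(1-mh)x'+m(\hat x-y)$. Convexity gives $\langle\nabla F(\hat x),x'\rangle\ge F(x)'$ and $F(\hat x)\ge F(x)+hF(x)'$. Therefore
$$\langle\nabla F(\hat x),Y\rangle\ge F(x)'+m\big(F(x)-F(y)\big),$$
and so
$$\Big\langle\frac{\nabla F(\hat x)}\epsilon+x,Y\Big\rangle\ge J'-r\frac{F(x)}\epsilon+m(G-\delta).$$

*Multiplier term.* We have $\sigma AY=X-m\sigma(Ay-b)$ and $\sigma\|Ay-b\|\le N\sqrt{2\delta}$. Lemma 1 and Young's inequality give
$$\frac{\langle\bar\mu,AY\rangle}\epsilon\ge\frac{Q'}{N^2}-Ch(\mathcal K+\delta)-C\sqrt{\mathcal K\delta}.$$

Now let $\mathcal E=G+(B+Q)/N^2$. Then $|\mathcal E-U|\le C(1+U)/N$. We add the three estimates and use $\psi'\ge0$, $N'=\nu N$ and (2.4). For some $\kappa>0$ and almost every large $s$,
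$$\mathcal E'+c_0U\le C\big(\delta+\sqrt{U\delta}\big)+Ce^{-\kappa s}(1+U).$$
Consequently
$$\mathcal E'+\tfrac{c_0}2\mathcal E\le C(\delta+e^{-\kappa s}),\qquad U\le2\mathcal E+Ce^{-\kappa s}.$$

By Grönwall's lemma, $\mathcal E\le I$ for a nonnegative integrable function $I$ such that $e^{c_0s/2}I(s)$ is nondecreasing. Since $\sup_{[n,n+1]}I\le e^{c_0}\int_{n+1}^{n+2}I$, we obtain $U\in\mathcal S$ as a function of $t$. By (2.4), this proves the estimates.

Finally, $\frac12\|x-x_s\|^2\le\Psi_s(x)-\psi(s)\le CU\to0$. Lemma 2 gives $x\to x^*$. ∎

### 2.2. The gain from implicit Hessian damping

**Theorem 2.** Assume (H), and suppose that $t\beta(t)^3\xi(t)^2\epsilon(t)^2$ is bounded. Then every solution of (1.2) satisfies $\|\dot x(t)\|^2=O(\mathcal V(t))$.

**Proof.** If $M$ is bounded, the result follows from Theorem 1. Otherwise $M$ grows like $e^{as}$ for some $a>0$. The hypothesis says that $hM^2$ is bounded, and $h\ge ce^{-2s}$ for some $c>0$. Hence
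$$a\le1,\qquad(hN)^2=hM\le C/M.\tag{2.5}$$

*Step 1: absorbing the multiplier into a convex potential.* Put $\theta=\mu-\zeta/m^2$ and
$$\mathcal B(s,z)=\frac1N\Big(\frac\sigma m(Az-b)+m\theta\Big),\qquad\Phi(s,z)=\frac{F(z)}\epsilon+\tfrac12\|\mathcal B(s,z)\|^2.$$
By (2.2), $\nabla\Phi(s,\hat x)=(\nabla F(\hat x)+A^T\bar\mu)/\epsilon$.

In this proof, $y(s)$ denotes the minimizer of $\Phi(s,\cdot)+\frac12\|\cdot\|^2$. Theorem 1 gives $\|\theta\|=O(N)$. Comparison with $x^*$ then shows that $y$ and $\mathcal B(s,y)$ are bounded. Set
$$e=x-y,\qquad g=\nabla\Phi(s,\hat x)+y,\qquad D=\Phi(s,\hat x)-\Phi(s,y)+\langle y,\hat x-y\rangle.$$
The vector $e$ is bounded. Since $\nabla\Phi(s,y)=-y$,
$$x''+kx'=-N^2(g+e),\qquad\tfrac12\|\mathcal B(s,\hat x)-\mathcal B(s,y)\|^2\le D\le\langle g,e+hx'\rangle.\tag{2.6}$$
In particular, $\|u\|\le CN(1+\sqrt D)$. By (2.2), the vector $\mathcal C=m(\theta'-q\theta)/N$ satisfies $\|\mathcal C\|\le C(1+\sqrt D)$.

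The optimality condition for $y$ is
$$\nabla F(y)+A^T\big(\sigma(Ay-b)/m^2+\theta\big)+\epsilon y=0.$$
Subtract this condition at two times, multiply by the increment of $y$, and use the monotonicity of $\nabla F$. This shows that $y$ is locally Lipschitz and that, almost everywhere,
$$\epsilon\|y'\|^2+\frac\sigma{m^2}\|Ay'\|^2\le r\epsilon\|y\|\|y'\|+\frac Nm\|q\mathcal B(s,y)+\mathcal C\|\,\|Ay'\|.$$
Thus $\|y'\|\le C(1+\sqrt D)$.

Direct differentiation gives $\partial_s\Phi=r\Phi+\frac q2\|\mathcal B\|^2+\langle\mathcal B,\mathcal C\rangle$. With (2.6), we obtain
$$D'=\langle g,\hat x'\rangle+\langle y'-ry,e+hx'\rangle+O(D+\sqrt D).\tag{2.7}$$

*Step 2: an energy for the oscillating part.* We have $\hat x'=(1+h'-kh)x'-M(g+e)$. Put $c=1+h'-kh+hM$. Then $c-1$ and $c'$ are $O(hM)$, and (2.6) gives
$$\langle g,\hat x'\rangle\le c\langle g,x'\rangle-M\|g\|^2-MD.\tag{2.8}$$
Define
$$\mathcal H=\frac{\|e\|^2}2+\frac{\|x'\|^2}{2N^2},\qquad B=\frac{\langle e-ry,x'\rangle}{N^2}.$$
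Their derivatives are
$$\mathcal H'=-\langle g,x'\rangle-\langle e,y'\rangle-(k+\nu)\frac{\|x'\|^2}{N^2},$$
$$B'=\frac{\|x'\|^2-(1+r)\langle y',x'\rangle}{N^2}-\|e\|^2+r\langle y,e\rangle-\langle e-ry,g\rangle-(k+2\nu)B.$$

Let $\mathcal E=D+c\mathcal H+B$. In its derivative, the terms $\langle g,x'\rangle$ and $\langle y,e\rangle$ cancel, and $\langle y',e\rangle$ has coefficient $1-c$. For large $s$ we have $c(k+\nu)-1\ge1$, $hM\le hN$ and $1/N\le hN$. So (2.7) and (2.8) yield
$$\mathcal E'\le-M\|g\|^2-MD-(2-o(1))\mathcal H+C\big(\|g\|+D+\sqrt D\big)+ChN(1+\sqrt D)\sqrt{\mathcal H}.$$
By Young's inequality and (2.5),
$$\mathcal E'\le-\tfrac32(D+\mathcal H)+\frac CM,\qquad|\mathcal E-(D+\mathcal H)|\le\tfrac1{10}\mathcal H+\frac CM.$$
Hence $\mathcal E'\le-\frac54\mathcal E+C/M$. Since $a\le1$, it follows that $\mathcal H=O(1/M)$. Therefore $\|\dot x\|^2=O(\xi\epsilon/M)$. ∎

**Remark 1.** For $\gamma>0$ and $p+\frac12\le r<p+1$, Theorem 2 gives $\|\dot x\|=O(t^{-1/2})$. Theorem 3 below shows that this rate is false without Hessian damping.

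## 3. A matching lower bound in five dimensions

**Theorem 3.** Assume (H) and $\beta(t)\sqrt{\xi(t)\epsilon(t)}\to0$. Let $\rho\ge0$, $\dim\ker A\ge5$, $b\in\operatorname{ran}A$ and $\varphi\in\mathcal S$. Then there is a convex $C^2$ function $f$ with the following properties.

1. It has a Lipschitz gradient and depends on only five orthogonal coordinates.
2. Problem (1.1) has a saddle point.
3. Some solution of (1.2) satisfies $x(t)\to x^*$ and
$$\|\dot x(t)\|^2\ge\mathcal V(t)\varphi(t)\quad\text{for all large }t.$$

We work in $\mathbb R\times\mathbb C\times\mathbb C$, with the real inner product. The first coordinate increases to a limit and serves as a clock.

The second coordinate is the main oscillator. It moves in directions where $f$ is almost flat. Its restoring force comes almost entirely from $\epsilon x$, which the Hessian damping does not affect.

The third coordinate is an auxiliary oscillator. It is repeatedly excited at twice the main frequency, retuned to three times that frequency, and emptied. Each cycle returns more angular momentum to the main oscillator than it took.

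### 3.1. The oscillating curve

Choose a positive summable sequence $(c_n)_{n\ge0}$ with $\sup_{[e^n,e^{n+1}]}\varphi=o(c_n)$. Put
$$P(s)=\sum_{n\ge0}\frac{c_n}{1+(s-n)^2}.$$
Then $P$ is integrable and tends to zero. Moreover,
$$P\ge\frac{c_0}{1+s^2},\qquad|P'|\le P,\qquad P^{(i)}=O(P),\qquad\varphi(e^s)=o(P(s)).$$

For a large constant $W_0$, define
$$W=W_0(1+M),\qquad d_0^2=\frac PW,\qquad d_1^2=\frac P{W^2}.$$
By hypothesis, $W/N=W_0(1/N+hN)$ decays exponentially. We will use
$$d_0^4=Pd_1^2,\qquad\frac W{NP}\to0,\qquad h\le\frac W{N^2}.\tag{3.1}$$
We write $g=O_W(a)$ if $g^{(i)}=O(aW^i)$ for every $i\ge0$. The symbol $O_N$ is defined in the same way.

Choose smooth $1$-periodic functions $0\le\chi\le1$ and $2\le n\le3$ such that, on $[0,1]$:

- $\chi=0$ outside $[0.2,0.8]$, and $\chi=1$ on $[0.3,0.7]$;
- $n=2$ on $[0.1,0.4]$, and $n=3$ on $[0.6,0.9]$.

We evaluate them at a function $\Theta(s)$ with $\Theta'=W$. A *cycle* is an interval between consecutive integer values of $\Theta$. For $j=0,1$, put
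$$\omega_0=N\sqrt{1+10d_0^2},\qquad\omega_1=n(\Theta)\omega_0,\qquad\varrho_j=\frac{\omega_j^2}{N^2}-1,\qquad\kappa_j=k+M\varrho_j.$$
On each cycle, let $E$ solve $E'=-\kappa_1E$ and equal $Nd_1^2$ at the start of the cycle. Set
$$T_1=(\chi^2)'(\Theta)\,WE,\qquad T_0=-n(\Theta)T_1,$$
where the prime on $\chi^2$ refers to its own argument. These functions are smooth, because they vanish near the ends of each cycle.

**Lemma 3.** For large $W_0$, there are smooth functions $a_0,a_1\ge0$ on a half-line such that $I_j=\omega_ja_j^2$ satisfies
$$I_j'+\kappa_jI_j=T_j.\tag{3.2}$$
For some $c>0$, we have $cd_0^2\le a_0^2\le3d_0^2$ and $a_1\le d_1$. Moreover,
$$a_j=O_W(d_j),\qquad a_0'=O_W(d_0),\qquad T_1/a_1=O_W(Nd_0^2/d_1),$$
where the quotient extends smoothly across the zeros of $a_1$.

**Proof.** A cycle has length at most $1/W_0$, and $\kappa_j\le(k+9)W/W_0$. The logarithmic derivatives of $N,P,W$ are bounded independently of $W_0$. Therefore $E=Nd_1^2(1+O(1/W_0))$.

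Take $a_1=\chi(\Theta)\sqrt{E/\omega_1}$. Then (3.2) holds for $j=1$, and $T_1/a_1=2\chi'(\Theta)W\sqrt{E\omega_1}$. This proves the assertions on $a_1$.

Over one period,
$$-\int_0^1n\,(\chi^2)'=-2+3=1.$$
So there is a smooth periodic function $\Gamma$ with $\Gamma(0)=0$ and $\Gamma'=-n(\chi^2)'-1$. Write $I_0=Z+\Gamma(\Theta)E$; the last term is continuous. Equation (3.2) for $j=0$ becomes
$$Z'+\kappa_0Z=WE+(\kappa_1-\kappa_0)\Gamma(\Theta)E=Nd_0^2\big(1+O(1/W_0)\big).$$
Thus $Y=Z/(Nd_0^2)$ satisfies $Y'+\varkappa Y\in[\frac12,2]$, where
$$\varkappa=\kappa_0+\nu-\frac{W'}W+\frac{P'}P.$$
Here $\kappa_0\to k>2$, because $Md_0^2\le P\to0$. Also $W'/W\le\nu$ for large $s$. Hence $1\le\varkappa\le C$, with $C$ independent of $W_0$.

The solution starting from $Y=1$ stays in $[1/(2C),2]$. Since $\Gamma E=O(Nd_0^2/W_0)$, the bounds on $a_0=\sqrt{I_0/\omega_0}$ follow.

Finally, $T_0=O_W(Nd_0^2)$. Repeated differentiation of (3.2) gives $I_0'=O_W(Nd_0^2)$, and hence $a_0'=O_W(d_0)$. ∎

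We now fix $W_0$. Let $\vartheta_j'=\omega_j$. For a large constant $K$, define the curve $x=(y,w_0,w_1)$ by
$$y=1-K\int_s^\infty P,\qquad w_j=a_je^{i\vartheta_j}.$$
It satisfies
$$\|x'\|^2\ge\omega_0^2a_0^2\ge cN^2P/W.\tag{3.3}$$
The components of $\hat x=x+hx'$ are $\hat y$ and $\hat w_j=\hat a_je^{i\vartheta_j}$, where
$$\hat a_j=a_j+ha_j'+ih\omega_ja_j=a_j+O_W(hNd_j).$$

Our goal is a convex function $f_0$ such that
$$\nabla f_0(\hat x)=-\epsilon\Big(x+\frac{x''+kx'}{N^2}\Big).\tag{3.4}$$
The right-hand side equals $\epsilon\big(\varpi(\hat y-2),G_0,G_1\big)$, where
$$\varpi=\frac{y+(y''+ky')/N^2}{2-\hat y},\qquad G_j=-w_j-\frac{w_j''+kw_j'}{N^2}.$$
The function $\varpi-1$ and all its derivatives tend to zero.

From now on, constants do not depend on $K$, although the meaning of "large $s$" may.

### 3.2. A time-dependent potential

For $X=(X_0,X_1)\in\mathbb C^2$, put $\|X\|_s^2=d_0^2|X_0|^2+|X_1|^2$.

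**Lemma 4.** There is a smooth function $V(s,z)$, $z=(z_0,z_1)\in\mathbb C^2$, with the following properties for large $s$ and all $z,X$.

(i) $\nabla_{z_0}V(s,\hat w)=G_0-\varpi|\hat w_0|^2\hat w_0$ and $\nabla_{z_1}V(s,\hat w)=G_1-\varpi\hat w_1$.

(ii) $\|\nabla_z^2V\|\le C$, and
$$\tfrac34\big(|z_0|^2|X_0|^2+|X_1|^2\big)+\nabla_z^2V[X,X]\ge\tfrac12\|X\|_s^2.$$

(iii) For $U=V$ and for $U=\partial_sV$,
$$|U|+|\partial_sU|+\Big|\frac d{ds}U(s,\hat w(s))\Big|\le CP,\qquad|\langle\nabla_zU,X\rangle|\le C\sqrt P\,\|X\|_s.$$

**Proof.** Differentiating $w_j$ and using (3.2) gives
$$G_je^{-i\vartheta_j}=\varrho_j\hat a_j-\frac{iT_j}{N^2a_j}-\Big(\varrho_jha_j'+\frac{a_j''+ka_j'}{N^2}\Big).\tag{3.5}$$
By Lemma 3 and (3.1), the term in parentheses is $O_W(P/(N^2d_j))$. We take $V=V_0+V_1+V_2+V_3$, where the summands supply the different parts of this force.

*Radial forces.* Choose a radial function $\Xi\in C_c^\infty(\mathbb C)$ with $\Xi(z)=|z|^2/2$ for $|z|\le3$ and $\nabla^2\Xi\ge-1/100$ everywhere. One can take $\Xi(z)=\frac12|z|^2\upsilon(\delta\ln|z|)$ with small $\delta>0$. Here $0\le\upsilon\le1$ is smooth, equals one on $(-\infty,1]$, and vanishes on $[2,\infty)$. Its Hessian is $\upsilon\,\mathrm{Id}+O(\delta)$.

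For $j=0,1$, define $V_j=\Lambda_jd_j^2\,\Xi(z_j/d_j)$, with
$$\Lambda_0=\varrho_0-\varpi|\hat a_0|^2\in[5d_0^2,10d_0^2],\qquad\Lambda_1=\varrho_1-\varpi\in[1,8].$$

*Resonant coupling.* Let $\Upsilon$ be a smooth compactly supported function of $(z_0/d_0,z_1/d_1)$ that vanishes near $z_0=0$. We require it to equal one on a fixed region containing the rescaled points $w(s)$ and $\hat w(s)$ in its interior. Lemma 3 makes this possible.

Near the support of $T_1$, the number $n$ is a constant integer and $\vartheta_1-n\vartheta_0$ is constant. Hence
$$V_2=-\frac{T_1}{N^2a_1a_0^n}\operatorname{Im}\big(e^{-i(\vartheta_1-n\vartheta_0)}z_1\bar z_0^{\,n}\big)\,\Upsilon$$
is smooth, and its coefficients contain no rapidly varying phase. Because $T_0=-nT_1$,
$$\nabla_{z_j}V_2(s,w)=-\frac{iT_j}{N^2a_j}e^{i\vartheta_j}\qquad(j=0,1).$$
Replacing $w$ by $\hat w$ changes this gradient by $e^{i\vartheta_j}O_W(hd_0^2/d_j)$, and $hd_0^2\le P/N^2$.

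*Remainder.* By (3.5),
$$R_j:=G_j-\varrho_j\hat w_j-\nabla_{z_j}V_2(s,\hat w)=O_N\Big(\frac P{N^2d_j}\Big).$$
Define $V_3=\big(\langle R_0,z_0\rangle+\langle R_1,z_1\rangle\big)\Upsilon$. Then (i) holds exactly.

*Estimates.* Each derivative in $z_j$ multiplies the bound on a summand by $C/d_j$. The remaining bounds, up to constants, are as follows.

| Summand | Size | Factor for each $\partial_s$ |
|---|---|---|
| $V_0$ (depends on $z_0$ only) | $d_0^4$ | $W$ |
| $V_1$ (depends on $z_1$ only) | $d_1^2$ | $W$ |
| $V_2$ | $d_0^2/N$ | $W$ |
| $V_3$ | $P/N^2$ | $N$ |

By (3.1), the sizes of $V_2$ and $V_3$ are $o(d_0^4)$. Their Hessians in $z$ are therefore $o(1)\|X\|_s^2$. Considering $|z_0|\le3d_0$ and $|z_0|>3d_0$ separately gives
$$\tfrac34\big(|z_0|^2|X_0|^2+|X_1|^2\big)+\nabla_z^2(V_0+V_1)[X,X]\ge5d_0^2|X_0|^2+\tfrac23|X_1|^2.$$
This proves (ii).

In every row, the size times the square of the last factor is at most $P$. This gives the bounds on $U$ and $\partial_sU$ in (iii).

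The gradient bound follows from $d_0^3W=Pd_0$ for $V_0$, and from $d_1W=\sqrt P$ for $V_1$. For $V_2$ and $V_3$, it follows from
$$\frac P{Nd_0}=d_0\frac WN,\qquad\frac P{Nd_1}=\sqrt P\,\frac WN.$$

It remains to bound the derivative along $\hat w$. The functions $V_0,V_1$ are radial, so we may replace $\hat w_j$ by $\hat a_j=O_W(d_j)$ and apply the table. For $V_2,V_3$, we use $|\hat w_j'|\le CNd_j$. The resulting contribution is at most $C(P/N)N=CP$. ∎

### 3.3. The convex objective

Let $\mathsf c$ be a smooth radial convex function on $\mathbb C$, with bounded Hessian, that equals $|z_0|^4/4$ for $|z_0|\le2$. Define
$$v(y,z)=\tfrac12\big((y-2)^2-1\big)+\mathsf c(z_0)+\tfrac12|z_1|^2.$$
This function is convex and coercive, and $|z_0|\le2$ on $\{v\le1\}$. We use its value to read the time from the position.

Put $\hat v(s)=v(\hat x(s))$ and $\varsigma=-\hat v'$. The part $\frac14|\hat a_0|^4+\frac12|\hat a_1|^2$ of $\hat v$ is $O_W(d_1^2)$. So, for large $K$ and large $s$,
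$$\tfrac12KP\le\varsigma\le2KP,\qquad|\varsigma'|\le CKP.\tag{3.6}$$
In particular, $\hat v$ decreases strictly to zero.

**Lemma 5.** For large $K$, there is a convex function $f_0\in C^2(\mathbb R^5)$ with bounded Hessian that attains its minimum and satisfies (3.4) for all large $s$.

**Proof.** Fix a large $s_1$, with $\hat v(s_1)<1$. Let $\tau(s)\in[0,1]$ be the square of a fixed smooth cutoff translated by $s_1$. We take $\tau=0$ for $s\le s_1+1$ and $\tau=1$ for $s\ge s_1+2$. Then $|\tau'|\le C\sqrt\tau$. Put
$$\mathcal D=\partial_s(\tau V)-r\tau V,\qquad\Delta(s,z)=\mathcal D(s,z)-\mathcal D(s,\hat w(s)).$$
Lemma 4(iii) gives
$$|\Delta|+|\partial_s\Delta|\le CP,\qquad|\langle\nabla_z\mathcal D,X\rangle|\le C\sqrt{\tau P}\,\|X\|_s.\tag{3.7}$$

For $s\ge s_1$, define a function $\mathcal P(v,z)$ by
$$\mathcal P(\hat v(s),z)=\epsilon\tau V(s,z)+\int_s^\infty\epsilon\,\big(\varpi\varsigma+\mathcal D(\cdot,\hat w)\big).$$
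Since $\partial_v=-\varsigma^{-1}\partial_s$ and $\epsilon'=-r\epsilon$,
$$\mathcal P_v=\epsilon\Big(\varpi-\frac\Delta\varsigma\Big),\qquad\nabla_z\mathcal P_v=-\frac\epsilon\varsigma\nabla_z\mathcal D,\qquad\mathcal P_{vv}=\frac\epsilon\varsigma\Big[r\Big(\varpi-\frac\Delta\varsigma\Big)-\varpi'+\partial_s\frac\Delta\varsigma\Big].$$
By (3.6) and (3.7), both $\Delta/\varsigma$ and $\partial_s(\Delta/\varsigma)$ are $O(1/K)$. Choosing first $K$ and then $s_1$ large, we obtain
$$\mathcal P_v\ge\tfrac34\epsilon,\qquad\mathcal P_{vv}\ge\frac{r\epsilon}{2\varsigma}.$$

Set $f_0(y,z)=\mathcal P(v(y,z),z)$ on $\{0<v<\hat v(s_1)\}$. Consider a direction $\mathbf X=(X_y,X)$, and put $l=\langle\nabla v,\mathbf X\rangle$. Then
$$\nabla^2f_0[\mathbf X,\mathbf X]=\mathcal P_v\nabla^2v[\mathbf X,\mathbf X]+\epsilon\tau\nabla_z^2V[X,X]+\mathcal P_{vv}l^2+2l\langle\nabla_z\mathcal P_v,X\rangle.$$
By Lemma 4(ii), the sum of the first two terms is at least $\frac12\epsilon\tau\|X\|_s^2$. By (3.6), (3.7) and Young's inequality, the sum of the last two is at least $-(C/K)\epsilon\tau\|X\|_s^2$. The Hessian is therefore positive semidefinite for large $K$.

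We now extend $f_0$ to $\mathbb R^5$. As $v\downarrow0$, all partial derivatives of $\mathcal P$ of order at most two are $O(\epsilon/P)$, uniformly in $z$. This bound tends to zero, because $\epsilon$ decays exponentially in $s$ and $P\ge c_0/(1+s^2)$. So setting $f_0=0$ on $\{v\le0\}$ gives a $C^2$ extension.

For $\hat v(s_1+1)<v<\hat v(s_1)$, the function $\mathcal P$ depends only on $v$ and is increasing and convex. We continue it by cutting off its second derivative smoothly, so that it is affine for large $v$.

The resulting function $f_0$ is $C^2$ and convex. Its Hessian is bounded, because $v$ is coercive and has a bounded Hessian. Its gradient vanishes on $\{v\le0\}$, so it attains its minimum.

Finally, $\Delta=0$ along $\hat x(s)$, so $\mathcal P_v=\epsilon\varpi$ there. For $s\ge s_1+2$, Lemma 4(i) gives
$$\nabla f_0(\hat x)=\epsilon\varpi\nabla v(\hat x)+\epsilon\big(0,\nabla_zV(s,\hat w)\big)=\epsilon\big(\varpi(\hat y-2),G_0,G_1\big).$$
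This is (3.4). ∎

**Proof of Theorem 3.** Identify a five-dimensional subspace of $\ker A$ with $\mathbb R^5$, and let $\pi$ be the orthogonal projection onto it. Put $f=f_0\circ\pi$. Some feasible point minimizes $f$, so a saddle point with multiplier zero exists.

Since $\pi A^T=0$, the projection of the primal equation in (1.2) is exactly (3.4), whatever the other components do. At a sufficiently large time, give $\pi x$ and $\pi\dot x$ the values of the constructed curve. Choose the remaining data arbitrarily, and solve (1.2) forward and backward.

By uniqueness, $\pi x$ is the constructed curve at all later times. By (3.3),
$$\|\dot x(t)\|^2\ge\frac c{W_0}\,\mathcal V(t)P(\ln t).$$
This exceeds $\mathcal V(t)\varphi(t)$ for large $t$. Theorem 1 gives $x(t)\to x^*$. ∎

### 3.4. Sharpness of the estimates

**Corollary 1.** Assume (H).

(i) Suppose that $t\beta(t)^3\xi^2\epsilon^2$ is bounded. Every solution satisfies $\|\dot x\|=O(\sqrt{\mathcal V})$, and some problem has a solution with $\|\dot x\|\ge\sqrt{\mathcal V}/\ln t$ for all large $t$.

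(ii) Suppose that $t\beta(t)\xi\epsilon$ is bounded, and let $\varphi\ge0$. Some problem (1.1) has a solution with $\|\dot x\|^2\ge\xi\epsilon\,\varphi$ for all large $t$ if and only if $\varphi\in\mathcal S$.

The objectives in the existence statements can be chosen as in Theorem 3.

**Proof.** In (i), $hM^2$ is bounded, so $(hN)^2=\sqrt h\,\sqrt{hM^2}\to0$. Apply Theorem 2, and apply Theorem 3 with $\varphi=(\ln t)^{-2}$.

In (ii), $hN=M/N\to0$, and $\mathcal V$ is comparable to $\xi\epsilon$. Necessity follows from Theorem 1. Sufficiency follows from Theorem 3, applied to a constant multiple of $\varphi$. ∎

**Remark 2.** Part (ii) covers every choice of powers in the strong convergence theorem of [1]. For these choices, the attainable lower bounds are the same as for $\beta(t)\equiv0$. The estimate $\|\dot x\|=o(\sqrt{\xi\epsilon})$ cannot be improved by any fixed factor tending to zero; to see this, take $\varphi$ supported on a sufficiently sparse sequence. In particular, the rate $O(1/t)$ of [1, Theorem 2(i)] extends to none of these choices, however large $\alpha$ is.

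**Remark 3.** Take $\xi\equiv1$ and $\gamma>0$. By time $T$, the trajectory in part (i) has length at least a constant times $T^{1-r/2}/\ln T$ if $1\le r<2$. If $\frac12\le r\le1$, the length is at least a constant times $\sqrt T/\ln T$. This motion is not inherited from the Tikhonov curve of $f_0$. That curve lies on the line $z=0$, because $\nabla_zf_0(y,0)=0$.

**Remark 4.** The numerical example of [1] has $x^*=0$. The source term in the energy inequality of [1, Lemma 3] then vanishes. That example therefore cannot display the oscillations constructed here.

## 4. Conclusion

Under (H), and when $t\beta(t)^3\xi^2\epsilon^2$ is bounded, the worst-case speed of (1.2) is $\sqrt{\mathcal V}$ up to a logarithmic factor. Five variables suffice to attain it. Under the assumption (1.3) of [1], implicit Hessian damping gives no worst-case improvement. For $\gamma>0$ and $p+\frac12\le r<p+1$, it improves the speed to $t^{-1/2}$, and this exponent is optimal.

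Several questions remain open.

- For $\gamma>0$ and $p<r<p+\frac12$, we prove the lower bound but no matching upper bound.
- When $t\beta(t)\xi\epsilon\to\infty$, a logarithmic gap remains.
- The example consists of one primal motion. We do not claim that it is stable under perturbation of the initial data, or that dimension five is minimal.
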